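# How often can adaptive parameterized improving hit-and-run improve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ghate and Zabinsky raise the probability of improvement of improving hit-and-run (IHR) by drawing step-sizes with density proportional to $1/|\lambda|^a$ and switching between $a=0$ and $a=1$. We determine how high this probability can be kept over $N$ iterations, maximizing over all objective functions and starting points on the unit ball of fixed dimension $n\ge3$. Let $\epsilon$ be the cutoff used for $a=1$ and let $N=\lfloor\epsilon^{-\beta}\rfloor$. As $\epsilon\to0$, the largest mean success rate of any switching rule tends to $(n-2\beta)/(2n-2\beta)$ if $0<\beta<n/2$, and to zero if $\beta\ge n/2$. For fixed $a\in[1-n,1)$ with no cutoff, the largest expected number of improvements has order $N^\theta$, where $\theta=\max\{n/(n+2),\,(n-1+a)/(n+1-a)\}$. At $a=1/(n+1)$ this is proved up to a factor $N^{o(1)}$. As a consequence, the worst-case expected number of improving points that IHR uses to reach accuracy $\delta$ on a 1-Lipschitz program over the ball has order $\delta^{-n^2/(n+2)}$.

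**Keywords:** global optimization; improving hit-and-run; probability of improvement; record values

## 1. Introduction

Consider the global optimization problem

$$(P)\qquad \min_{x\in S} f(x),$$

where $S$ is the closed unit ball of $\mathbb R^n$, $n\ge3$, and $f$ is a real-valued Borel function. Improving hit-and-run (IHR) [14] samples a uniform point on a random chord through the current iterate and moves there if the objective decreases. Wang, Ghate and Zabinsky [12] replaced the uniform step-size by the family $1/|\lambda|^a$ of Ghate and Smith [5]. Their adaptive parameterized IHR (APIHR) uses whichever of $a=0$ and $a=1$ is more likely to improve. They computed this probability for spherical programs and bounded it from below for Lipschitz programs over a ball.

We ask how far the probability of improvement can be raised. In a single iteration it can equal one, so the question concerns its average over a long run.

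Earlier work answers this for idealized methods. The $j$th sample of pure random search improves with probability at most $1/j$. Pure adaptive search, which samples uniformly from the improving set, needs on average at most $1+n\log(2/\delta)$ points to reach accuracy $\delta$ when $f$ is 1-Lipschitz [13]. Hesitant adaptive search [2] takes the probability of improvement as an input. For Markov chain generators there are bounds on the number of evaluations, including the $O(n^{5/2})$ bound for IHR on quadratic programs [14] and the lower bounds in [3,8]. The closest result to ours is due to Glasmachers [6, Theorem 1]: if a candidate has density at most $D$ and improves with probability $p$, then the volume of the improving set drops by at least $p^2/(2D)$ in expectation. Hit-and-run densities are unbounded, and we know of no earlier ceiling on their success rate that holds for all objectives.

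We prove two such ceilings and construct smooth objectives that attain them.

- For fixed $a\in[1-n,1)$, the success rate must decay polynomially, and Theorem 3.5 gives the exact exponent. The slowest possible decay for IHR is $N^{-2/(n+2)}$. Raising $a$ leaves this exponent unchanged until $a$ passes $1/(n+1)$.
- For rules that switch between $a=0$ and $a=1$, Theorem 3.7 gives the exact limiting success rate over $\epsilon^{-\beta}$ iterations as the cutoff $\epsilon$ tends to zero. It is always below $1/2$ and vanishes for $\beta\ge n/2$, even for a rule that knows $f$. APIHR with exact probabilities attains it.

Two corollaries concern Lipschitz programs. IHR can use order $\delta^{-n^2/(n+2)}$ improving points, against logarithmically many for pure adaptive search. Also, APIHR can keep the highest possible success rate while missing an optimum that IHR finds in the same time. Throughout, $n$ is fixed and the extremal objective may depend on the length of the run.

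Section 2 fixes notation, Section 3 presents the results, and Section 4 lists what remains open. The longer proofs are in the appendices.

## 2. Parameterized IHR

For $1-n\le a<1$ let $g_a(\lambda)=|\lambda|^{-a}$. For $a=1$ let $g_1(\lambda)=1/|\lambda|$ if $|\lambda|>\epsilon$, and $g_1(\lambda)=1$ otherwise. These are the weights of [12], except that we omit the cutoff for $0<a<1$, where the singularity is integrable. Put $\Lambda=\log(1/\epsilon)$, with $\epsilon$ small.

**Step 0.** Choose $X_0\in S$ and set $j=0$.

**Step 1.** Choose a parameter $a_j$, then draw a uniform unit vector $\xi$.

**Step 2.** Draw $\lambda$ from $\{\lambda:X_j+\lambda\xi\in S\}$ with density $g_{a_j}(\lambda)/Z_{a_j}(X_j,\xi)$, where $Z_a$ is the normalizing constant.

**Step 3.** Set $X_{j+1}=X_j+\lambda\xi$ if this strictly lowers $f$, and $X_{j+1}=X_j$ otherwise. Increase $j$ and return to Step 1.

Let $P_a(x)$ be the probability of improvement from $x$, and let $R_N$ be the number of improvements in the first $N$ iterations. The *mean success rate* is

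$$\frac{E R_N}{N}=\frac1N\sum_{j<N}E\,P_{a_j}(X_j).$$

A *switching rule* chooses $a_j\in\{0,1\}$ using $f$, the past and independent randomness. The *greedy rule* of APIHR takes $a_j=0$ exactly when $P_0(X_j)>P_1(X_j)$.

We write $|A|$ for volume. Positive constants $c,C$ may change from line to line and may depend on $n$ and other fixed exponents. They never depend on $f$, $X_0$, $N$, $\epsilon$ or the rule, and the same holds for $O$, $o$ and $\asymp$.

Let $K_a(x,\cdot)$ be the law of the candidate and $\sigma$ the area of the unit sphere. The density of $K_a(x,\cdot)$ is

$$k_a(x,y)=\frac{2g_a(\rho)}{\sigma\rho^{n-1}Z_a(x,\xi)},\qquad \rho=\|y-x\|,\quad \xi=\frac{y-x}{\rho}.\tag{1}$$

The point $x$ divides its chord into lengths $l_+\ge l_-$, with

$$\ell:=l_++l_-=2\sqrt{1-\|x\|^2+\langle x,\xi\rangle^2},\qquad l_+l_-=1-\|x\|^2.\tag{2}$$

If $x=\|x\|e$ with $\|e\|=1$, then $\ell\ge2|\langle e,\xi\rangle|$. Since $\langle e,\xi\rangle$ has a bounded density,

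$$P(\ell\le t)\le Ct.\tag{3}$$

For $1-n\le a<1$ we have $Z_a\asymp\ell^{1-a}$, so

$$k_a(x,y)\asymp\rho^{1-a-n}\ell^{\,a-1}\ge c.\tag{4}$$

For $a=1$,

$$Z_1=G(l_+)+G(l_-),\qquad G(l)=\min\{l,\epsilon\}+\log^+(l/\epsilon),\tag{5}$$

and hence $k_1\ge c/\Lambda$.

## 3. Sharp limits on the success rate

### 3.1 A volume budget

Frequent improvements use up the volume of the improving set, and global sampling leaves little volume to use. The one-step estimate in the next proof extends that of [6] to unbounded densities.

**Lemma 3.1** *Suppose that, given the past, each candidate has density at least $b>0$ on $S$. Suppose also that some candidates are marked, and that the conditional probability of a marked candidate in any set $A$ is at most $(D|A|)^{1/m}$, where $m\ge1$. Then the expected number of marked improvements in iterations $J,\dots,2J-1$ is at most*

$$2(D/b)^{1/(m+1)}J^{(m-1)/(m+1)}.$$

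*Proof* Let $V(x)=|\{f<f(x)\}|$. For $0<t<|S|$, the number $y=\sup\{y':|\{f<y'\}|\le t\}$ satisfies $|\{f<y\}|\le t\le|\{f\le y\}|$. Hence

$$|\{V\le t\}|\ge t.\tag{6}$$

Any candidate with a smaller value of $V$ is accepted. Thus $P(V(X_J)>t)\le e^{-btJ}$ and $EV(X_J)\le1/(bJ)$.

By (6), the improving points that lower $V$ by less than $v$ have volume at most $v$. Let $p_j$ be the conditional probability of a marked improvement at iteration $j$, and take $v=(p_j/2)^m/D$. Then $V$ drops by at least $v$ with conditional probability at least $p_j/2$. Therefore

$$\sum_{j=J}^{2J-1}E\,(p_j/2)^{m+1}\le D\,EV(X_J)\le\frac{D}{bJ}.$$

Hölder's inequality completes the proof. ∎

**Lemma 3.2** *Let $1-n\le a<1$ and $m=\max\{n+1,\,n/(1-a)\}$. If $a\ne1/(n+1)$, then $K_a(x,A)\le C|A|^{1/m}$ for all $x\in S$ and Borel $A\subset S$. If $a=1/(n+1)$, the bound holds for each fixed $m>n+1$.*

*Proof* Put $s=(1-a)/n\in(0,1]$, $A_\xi=\{\lambda:x+\lambda\xi\in A\}$ and $v=\int_{A_\xi}|\lambda|^{n-1}d\lambda$. Then $Ev=2|A|/\sigma$. Splitting at $|\lambda|=v^{1/n}$ gives $\int_{A_\xi}|\lambda|^{-a}d\lambda\le Cv^s$, so

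$$K_a(x,A)\le C\,E\big[\min\{1,v/\ell^n\}^s\big].$$

This remains true if $s$ is lowered. We may therefore assume $s<1$, and when $a=1/(n+1)$ we replace $s$ by $1/m$. Let $\mu=ns/(1-s)$.

If $s<1/(n+1)$, then $\mu<1$ and $E\ell^{-\mu}\le C$ by (3). Hölder's inequality gives $K_a(x,A)\le C|A|^s$.

If $s>1/(n+1)$, then $\mu>1$ and $E[\ell^{-\mu};\ell>t]\le Ct^{1-\mu}$. Using (3) on $\{\ell\le t\}$ and Hölder's inequality on its complement,

$$K_a(x,A)\le Ct+C|A|^st^{1-(n+1)s}.$$

Take $t=|A|^{1/(n+1)}$. ∎

### 3.2 Bead programs

Our examples lead the algorithm along a string of small basins, arranged so that shortcuts save only a constant factor. The idea of a long path with rare shortcuts comes from discrete evolutionary computation [7,10]. Our string is straight at small scales and resembles a snowflake curve [1] at large scales.

**Lemma 3.3** *Let $2<\gamma\le n$. There are constants $c_0\in(0,1/100]$ and $C$ with the following property. For every integer $M\ge2$, with $w=c_0M^{-2/\gamma}$, there are points $z_1,\dots,z_M\in\mathbb R^{n-1}$ of norm at most $1/4$, pairwise at least $4w$ apart, such that $\|z_{i+1}-z_i\|\le Cw$ and*

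$$\sum_{k\ne i}|k-i|\left(\frac{w}{\|z_k-z_i\|}\right)^{\gamma}\le C\qquad\text{for every } i.\tag{7}$$

*Proof* See Appendix 1.

Let $\Phi(z,t)=(z,\sqrt{1-\|z\|^2-t})$, so that $1-\|\Phi(z,t)\|^2=t$. For $y=(y',y_n)$ in the open unit ball $B\subset\mathbb R^n$, define $\Psi_i$ in one of three ways.

| Type | $\Psi_i(y)$ | Shape and position | Order of volume |
|---|---|---|---|
| I | $(z_i,1/2)+wy$ | round, interior | $w^n$ |
| II | $\Phi(z_i+wy',\,w^2(2+y_n))$ | flat, at depth $\asymp w^2$ | $w^{n+1}$ |
| III | $\Phi(z_i,8w)+wy$ | round, at depth $\asymp w$ | $w^n$ |

Call $Q_i=\Psi_i(B)$ a *bead* and $Q_i'=\Psi_i(B/2)$ its *core*. The beads lie in $S\cap\{x_n\ge2/5\}$. For $x\in Q_i$ and $y\in Q_k$ with $k\ne i$, we have $2w\le\|x-y\|\asymp\|z_i-z_k\|$.

With $\varphi(t)=\exp(-t^2/(1-t^2))$, the *bead program* has the $C^\infty$ objective

$$f(x)=-2^i\varphi(\|\Psi_i^{-1}(x)\|)\ \text{ on }Q_i,\qquad f(x)=0\ \text{ outside the beads}.$$

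A run that starts in a bead stays in the beads. Since $\varphi(1/2)>1/2$, every point of $Q_{i+1}'$ improves on every point of $Q_i$. Let $\tau$ be the first time the iterate is in $Q_M$.

**Lemma 3.4** *Use a fixed parameter $a$, and suppose that for some $p>0$*

$$K_a(x,Q_k)\asymp K_a(x,Q_k')\asymp p\left(\frac{w}{\|z_k-z_i\|}\right)^\gamma\qquad(x\in Q_i,\ k\ne i).\tag{8}$$

*Start in a bead of index at most $M/2$. Then $P(\tau\le N)\le C_1pN/M$ for a constant $C_1$. Before time $\tau$, each iteration moves to the next core with conditional probability at least $cp$.*

*Proof* By (7) and (8), the positive part of the change in bead index has expectation at most $Cp$ per iteration. Reaching $Q_M$ requires a total advance of at least $M/2$, so Markov's inequality gives the first claim. The second follows from (8) with $k=i+1$. ∎

### 3.3 A fixed parameter below one

Define

$$\theta=\theta(a)=\max\left\{\frac{n}{n+2},\ \frac{n-1+a}{n+1-a}\right\}.$$

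The two expressions agree at $a=1/(n+1)$.

**Theorem 3.5** *Let $n\ge3$ and fix $a\in[1-n,1)$, with no cutoff. If $a\ne1/(n+1)$, then*

$$\sup_{f,X_0}E R_N\asymp N^{\theta}.$$

*If $a=1/(n+1)$, the supremum lies between $cN^\theta$ and $N^{\theta+o(1)}$. The lower bounds hold with $C^\infty$ objectives.*

*Proof* For the upper bound, mark every candidate and apply Lemma 3.1, with $b$ from (4) and $m$ from Lemma 3.2. Sum over $J=1,2,4,\dots$ below $N$, and add one for iteration $0$. The resulting exponent $(m-1)/(m+1)$ equals $\theta$, or is arbitrarily close to it when $a=1/(n+1)$.

For the lower bound we verify (8).

*Case 1: $a>1/(n+1)$.* Use type I beads with $\gamma=n-1+a\in(2,n)$. Every chord through a bead has $\ell\asymp1$. By (4), $k_a\asymp\rho^{-\gamma}$, so (8) holds with $p=w^{1-a}$.

*Case 2: $a\le1/(n+1)$.* Use type II beads with $\gamma=n$. Let $x$ and $y=x+\rho\xi$ lie in different beads. Then $1-\|x\|^2\le3w^2$, $\rho\ge2w$, and

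$$|2\rho\langle x,\xi\rangle+\rho^2|=\big|\|y\|^2-\|x\|^2\big|\le2w^2.$$

Hence $|\langle x,\xi\rangle|\le\rho$, and (2) gives $\rho\le\ell\le4\rho$. By (4), $k_a\asymp\rho^{-n}$, so (8) holds with $p=w$.

In both cases $M/p\asymp M^{1/\theta}$. Choose the least $M\ge2$ with $C_1pN/M\le1/2$. Then $M/p\asymp N$, so $pN\asymp M\asymp N^\theta$. Starting in $Q_1$, Lemma 3.4 gives

$$E R_N\ge\sum_{j<N}cp\,P(\tau>j)\ge cN^\theta.\qquad∎$$

For a 1-Lipschitz objective, let $T_\delta$ be the first $j$ with $f(X_j)\le\min f+\delta$.

**Corollary 3.6** *Under the assumptions of Theorem 3.5, the supremum of $E R_{T_\delta}$ over 1-Lipschitz objectives and starting points has order $\delta^{-n\theta}$ as $\delta\to0$. At $a=1/(n+1)$ this holds up to a factor $\delta^{-o(1)}$.*

*Proof* The target contains the points of $S$ within distance $\delta$ of a minimizer, so it has volume at least $c\delta^n$. By (4), each block of $\lceil C\delta^{-n}\rceil$ iterations reaches it with probability at least $1/2$. On average at most two blocks are started, and Theorem 3.5 applies to each.

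For the lower bound, take the bead program of Theorem 3.5 with $N=\lfloor c'\delta^{-n}\rfloor$. Multiply it by a positive constant so small that it becomes 1-Lipschitz and larger than $-\delta$. Then add the *needle* $-(2\delta-\|x\|)^+$. The two functions are non-positive with disjoint supports, so their sum is their minimum and is 1-Lipschitz. Only points of the needle have accuracy $\delta$.

By (4), a candidate drawn from a bead hits the needle with probability at most $C\delta^n$. For small $c'$, the run avoids both the needle and $Q_M$ for $N$ iterations with probability at least $1/4$. Thus $E R_{T_\delta}\ge cpN\asymp\delta^{-n\theta}$. ∎

### 3.4 Adaptive switching between $a=0$ and $a=1$

**Theorem 3.7** *Fix $n\ge3$ and $\beta>0$, and let $N=\lfloor\epsilon^{-\beta}\rfloor$. With the supremum taken over all Borel objectives, starting points and switching rules,*

$$\lim_{\epsilon\to0}\ \sup\frac{E R_N}{N}=p^*(\beta):=\begin{cases}\dfrac{n-2\beta}{2n-2\beta},&\beta<n/2,\\[2mm]0,&\beta\ge n/2.\end{cases}$$

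*For $\beta<n/2$, the limit is attained on $C^\infty$ objectives both by the constant choice $a=1$ and by the greedy rule.*

*Proof* See Appendix 2 for the upper bound and Appendix 3 for the construction.

The constant arises as follows. Let $\beta<n/2$ and $u=1-2\beta/n$. The volume budget makes accepted steps much longer than $N^{-2/n}$ rare. Shorter steps have probability at most about $2u/(1+u)$, a value reached near the boundary. Reversibility allows only half of them to succeed in the long run, which gives $p^*=u/(1+u)$.

**Corollary 3.8** *Fix $n\ge3$ and $0<\beta<n/2$. Let $N=\lfloor\epsilon^{-\beta}\rfloor$ and $\delta=(\sqrt\Lambda/N)^{1/n}$. There are 1-Lipschitz objectives and starting points, depending on $\epsilon$, such that as $\epsilon\to0$:*

1. *under the greedy rule, $E R_N/N\to p^*(\beta)$ and $P(T_\delta\le N)\to0$;*
2. *under IHR, $E R_N/N\to0$ and $P(T_\delta\le N)\to1$.*

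*Proof* Rescale the program of Appendix 3 and add a needle as in Corollary 3.6. The beads and needle have total volume $O(\sqrt\Lambda/N)$. On $Q_1,\dots,Q_{M-1}$, Lemma 3.2 therefore gives $P_0=o(1/\Lambda)$, while $P_1\ge c/\Lambda$. So the greedy rule takes $a=1$ there.

Each such iteration hits the needle with probability at most $C\delta^n/\Lambda$. With probability $1-O(\Lambda^{-1/2})$, the run therefore coincides for $N$ iterations with that of Appendix 3. Since $R_N/N\le1$, this proves statement 1.

For IHR, (4) gives $P(T_\delta>N)\le e^{-c\sqrt\Lambda}$, and Theorem 3.5 bounds the success rate. ∎

The delay in this example is at most logarithmic. Since $k_0,k_1\ge c/\Lambda$, every switching rule has $ET_\delta\le C\Lambda\delta^{-n}$.

## 4. Conclusions

On a ball of fixed dimension $n\ge3$, we found the exact exponent of the largest success rate for every $a\in[1-n,1)$, and the exact limiting success rate for switching between $a=0$ and $a=1$. No switching rule can raise the latter above what APIHR attains. Corollary 3.8 shows that attaining it need not help in finding the optimum.

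We have not determined whether an extra factor is needed at $a=1/(n+1)$. The planar case, parameters $a<1-n$, other feasible regions and the dependence of the constants on $n$ are also left open.

## Appendix 1. Proof of Lemma 3.3

Put $D=n-1$. Since $1<\gamma/2\le n/2<D$, we can fix $d\in(\gamma/2,D)$. Let $b=3^{D/d}$, so that $3<b<3^D$.

**A stretched Peano path.** Peano's path of order $h$ [9,11] visits each vertex of $\{0,\dots,3^h-1\}^D$ once, using unit steps. For every $\nu\le h$, it visits the vertices of each aligned subcube of side $3^\nu$ consecutively. We call these subcubes *$\nu$-blocks*. To obtain the path, traverse $\{0,1,2\}^D$ in serpentine order and replace each vertex $y$ by the path of order $h-1$, reflected in coordinate $i$ whenever $\sum_{k\ne i}y_k$ is odd.

Given $s>0$, stretch each axis so that the gap between $t-1$ and $t$ has length $sb^e$, where $3^e$ is the largest power of 3 dividing $t$. The path becomes an axis-parallel polygon. Its diameter is at most $Cs\sum_{e<h}3^{h-e}b^e\le Csb^h$. Its length $L_\nu$ inside a $\nu$-block satisfies

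$$L_0=0,\qquad L_\nu=3^DL_{\nu-1}+(3^D-1)sb^{\nu-1}.$$

Hence $L_\nu\asymp s3^{D\nu}=sb^{d\nu}$ for $\nu\ge1$.

**Arc length and distance.** Take two points of the polygon at Euclidean distance $r$ and arc distance $\Delta$. We claim that

$$\Delta\le2r+Cs^{1-d}r^d.\tag{A1}$$

Suppose $r<sb^\nu$ with $\nu<h$. The $\nu$-blocks form a self-avoiding path in a coarser grid. Let $\Pi_t$ be the part of the polygon consisting of block $t$, block $t+1$ and the edge linking them. If $|t-t'|\ge2$, the two corresponding coarse edges are disjoint, so they have disjoint projections on some axis. Then $\Pi_t$ and $\Pi_{t'}$ are at least $sb^\nu$ apart.

The arc between our two points therefore lies within three consecutive blocks and their two links. These links are perpendicular or point the same way, so the parts of them on the arc have total length at most $\sqrt2(r+3L_\nu)$. Thus $\Delta\le2r+9L_\nu$. For $\nu=h$ this inequality holds for every $r$.

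Choose the least $\nu<h$ with $r<sb^\nu$, or $\nu=h$ if there is none. Either $\nu=0$ or $r\ge sb^{\nu-1}$, so $L_\nu\le Cs(r/s)^d$. This proves (A1).

**Choice of the points.** Define $s$ by $s^{1-1/d}M^{1/d}=M^{2/\gamma}$. Since $\gamma>2$, we have $s\le M$. Let $h$ be least with $L_h\ge M$. Then $sb^{dh}\le CM$, so the diameter is at most $CM^{2/\gamma}$.

Take the points at arc lengths $1,\dots,M$, and let $r_{ik}$ be their mutual distances. Then $r_{i,i+1}\le1$. With $\Delta=|i-k|\ge1$, inequality (A1) and $2/\gamma>1/d$ give

$$r_{ik}\ge c\min\{\Delta,\ M^{2/\gamma}(\Delta/M)^{1/d}\}\ge c.$$

Since $\gamma>2$ and $\gamma/d<2$,

$$\sum_{k\ne i}|k-i|\,r_{ik}^{-\gamma}\le C\sum_{\Delta\ge1}\Delta^{1-\gamma}+CM^{\gamma/d-2}\sum_{\Delta\le M}\Delta^{1-\gamma/d}\le C.$$

Translate the first point to the origin and scale by a small constant times $M^{-2/\gamma}$, so that all norms are at most $1/4$. Finally, choose $c_0$ small enough that the points are $4w$ apart. ∎

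## Appendix 2. Upper bound in Theorem 3.7

Let $u=(1-2\beta/n)^+$. Fix $v\in(u,1)$ and $\eta\in(0,1)$, and put

$$r_0=\epsilon^{1-v},\qquad\kappa=\frac{2v}{1+v},\qquad\pi(x)=\Lambda+\log^+\frac{1-\|x\|^2}{\epsilon}\in[\Lambda,2\Lambda].$$

If $\ell\ge\Lambda^{-2}$, then $|\log l_+|=O(\log\Lambda)$. Equations (2) and (5) then give

$$Z_1(x,\xi)=\Lambda+\log^+(l_-/\epsilon)+O(\log\Lambda)=(1+o(1))\pi(x).\tag{A2}$$

Call a candidate *local* if it is drawn with $a=1$ and has $\ell\ge\Lambda^{-2}$ and $\epsilon<\rho\le r_0$. Write $R_N=R'+R''$, where $R'$ counts the local improvements.

**Other improvements are rare.** Lemma 3.1 applies with $b=c/\Lambda$, and we sum it over dyadic $J$. A candidate that is not local is of one of four kinds.

1. It has $a=0$. By Lemmas 3.1 and 3.2 with $m=n+1$, such candidates contribute $O(\Lambda^{1/(n+2)}N^{n/(n+2)})$ to $ER''$.
2. It has $a=1$ and $\ell<\Lambda^{-2}$. By (3), the contribution is $O(N\Lambda^{-2})$.
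3. It has $a=1$, $\ell\ge\Lambda^{-2}$ and $\rho\le\epsilon$. By (A2), the contribution is $O(N\epsilon)$.
4. It has $a=1$, $\ell\ge\Lambda^{-2}$ and $\rho>r_0$. The density is then at most $Cr_0^{-n}$, and Lemma 3.1 with $m=1$ gives $O(\Lambda^{3/2}\epsilon^{-(1-v)n/2})$.

Since $(1-v)n/2<\beta$, we obtain

$$ER''=o(N/\Lambda).\tag{A3}$$

**The local kernel.** Let $k(x,y)$ be $k_1(x,y)$ restricted to local candidates. The restriction is symmetric in $x$ and $y$. By (1) and (A2),

$$k\le C\epsilon^{-n},\qquad\pi(x)k(x,y)\le(1+o(1))\,\pi(y)k(y,x).\tag{A4}$$

Fix a direction with $\ell\ge\Lambda^{-2}$, and write $\log^+(l_-/\epsilon)=s\Lambda$. The probability of a local step in this direction is at most $(v+\min\{s,v\})/(1+s)+o(1)$. This fraction is largest at $s=v$, so

$$\int_S k(x,y)\,dy\le\kappa+o(1).\tag{A5}$$

**A potential function.** Define

$$TF(x)=\int_{f(y)<f(x)}k(x,y)F(y)\,dy,\qquad p=T1,\qquad\psi=\kappa+2\eta-p.$$

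For small $\epsilon$ we have $\eta\le\psi\le3$. By (A4) and (A5),

$$\int_{f(x)>f(y)}\pi(x)k(x,y)\,dx\le(1+o(1))\,\pi(y)\big(\kappa+o(1)-p(y)\big)\le\pi(y)(\psi(y)-\eta).$$

Hence $\int\pi\,TF\le\int\pi(\psi-\eta)F$ for all $F\ge0$.

Set $F_0=1$, $F_{i+1}=TF_i/\psi$ and $H=\sum_{i\ge0}F_i$. Then

$$\int\pi\psi F_{i+1}\le\int\pi\psi F_i-\eta\int\pi F_i.$$

Summing over $i$ gives $\eta\int\pi H\le\int\pi\psi$, so $\int H\le C/\eta$. Since $H=1+TH/\psi$, the first bound in (A4) yields $1\le H\le C\eta^{-2}\epsilon^{-n}$ at every point. Thus $h=\log H$ takes values in $[0,(n+1)\Lambda]$ for small $\epsilon$. The use of $\log H$ together with the ratio $TH/H$ is a device familiar from [4].

From $1+\log t\le t$ and $TH\le\psi H$, we get, for every $x$,

$$\int_{f(y)<f(x)}k(x,y)\big(2+h(y)-h(x)\big)\,dy\le p(x)+\frac{TH(x)}{H(x)}\le\kappa+2\eta.\tag{A6}$$

**Summation.** Let $\Sigma$ be the sum of $h(X_{j+1})-h(X_j)$ over the local improvements with $j<N$. Iterations with $a_j=0$ produce none, so (A6) gives $E[2R'+\Sigma]\le(\kappa+2\eta)N$ under every switching rule.

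The increments of $h$ over all iterations telescope, and each improvement that is not local changes $h$ by at most $(n+1)\Lambda$. Hence $\Sigma\ge-(n+1)\Lambda(1+R'')$. With (A3), this gives

$$\frac{ER_N}{N}\le\frac{v}{1+v}+\eta+o(1).$$

Let $\epsilon\to0$, and then let $\eta\downarrow0$ and $v\downarrow u$. The bound tends to $u/(1+u)=p^*(\beta)$. ∎

## Appendix 3. Lower bound in Theorem 3.7

Only $\beta<n/2$ needs proof. Let $u=1-2\beta/n$. Use type III beads with $\gamma=n$ and $M=N$, and denote their centres by $\zeta_i$. Then $\log(w/\epsilon)=u\Lambda+O(1)$.

On the beads, $5w\le1-\|x\|^2\le10w$, so $l_->\epsilon$ for small $\epsilon$. By (2) and (5), in every direction,

$$Z_1=2\epsilon+\log\frac{1-\|x\|^2}{\epsilon^2}=(1+u)\Lambda+O(1).\tag{A7}$$

Thus (8) holds for $a=1$ with $p=1/\Lambda$. For a start in $Q_1$, Lemma 3.4 gives $P(\tau\le N)=O(1/\Lambda)$, and $P_1\ge c/\Lambda$ before time $\tau$.

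The beads have total volume $O(1/N)$, so $P_0\le CN^{-1/(n+1)}$ on them by Lemma 3.2. The greedy rule therefore takes $a=1$ until time $\tau$, and it suffices to treat that choice.

**The probability of improvement.** For $x\in Q_i\setminus\{\zeta_i\}$, write $x=\zeta_i+re$ with $\|e\|=1$, and put $W(x)=\log(w/r)\ge0$. Start in $Q_1$ with $W(X_0)=1$. Almost surely no iterate is a centre.

The open ball of radius $r$ about $\zeta_i$ is improving. Along the direction $\xi$ it gives an interval of step-sizes with one endpoint at $0$ and length $2r|\langle e,\xi\rangle|$. The $g_1$-weight of this interval is at least $\log(2r|\langle e,\xi\rangle|/\epsilon)$. Since $E\log|\langle e,\xi\rangle|$ is finite, (A7) gives

$$P_1(x)\ge\frac{u}{1+u}-\frac{C(1+W(x))}{\Lambda}.\tag{A8}$$

**The drift of $W$.** Let $x\in Q_i$ with $i<M$. Because $g_1(\rho)\le1/\rho$, moves within $Q_i$ increase $W$ in expectation by at most

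$$\frac C\Lambda\int_{\|y\|<1}\frac{\log(1/\|y\|)}{\|y-e\|^n}\,dy\le\frac C\Lambda.$$

The integral is finite because $\log(1/\|y\|)=O(\|y-e\|)$ near $e$.

An accepted move to a point $y$ in another bead changes $W$ by $W(y)-W(x)$. Since $\int_{Q_k}W\le Cw^n$, inequality (7) bounds the expected contribution of $W(y)$ by $C/\Lambda$. Such a move has probability at least $c/\Lambda$, so the expected contribution of $-W(x)$ is at most $-cW(x)/\Lambda$.

Consequently $m_j=E[W(X_j);\tau>j]$ satisfies

$$m_{j+1}\le(1-c/\Lambda)\,m_j+C/\Lambda,$$

and so $m_j\le C$ for all $j$. Summing (A8) over $j<N$ on the events $\{\tau>j\}$ gives

$$\frac{ER_N}{N}\ge\frac{u}{1+u}-O(1/\Lambda)=p^*(\beta)-O(1/\Lambda).\qquad∎$$
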